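# CERTIFYING A POLICY IS NEARLY AS EASY AS LEARNING IT: IN-CONTEXT AUDITS FOR COVERED FINITE MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We compare certified and uncertified policy learning, task by task, in finite discounted Markov decision processes with bounded rewards. Our certificate is computed from one trajectory by a frozen softmax evaluator that uniformly approximates a temporal-difference update. It re-solves held-out blocks of the trajectory, records how much the proposed policy loses on each, and adds an explicit slack. It bounds the true suboptimality with probability $1-\delta$ on every task and under every behavior rule, and it takes no coverage or mixing constant as input.

Suppose in addition that the behavior is stationary and mixing, gives every state–action pair stationary mass at least $\mu_0$, and that $m$ exceeds a polynomial burn-in. Then, with $O(m\log(1/\delta))$ transitions, the expected certificate is at most the local minimax gap of *uncertified* learning from $m$ transitions, plus $\widetilde O(1/((1-\gamma)^2\mu_0m))$ and an evaluator-error term. The competing learner may know the task up to sampling resolution. Both sides of the comparison are controlled by one explicit quantity: the expected loss of the optimal policy after a Gaussian shift of the rewards. Under the same conditions, the audit certifies any black-box policy chosen without the held-out blocks, with expected value at most four times that policy's expected gap plus the same terms.

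## 1 INTRODUCTION

An in-context reinforcement learner reads a record from a new task and returns a policy without changing its weights. The task may differ from anything seen in pretraining, so a user also wants a *certificate*: a number, computed from the record, that bounds the policy's suboptimality whatever the task is. How much more data does it take to certify a policy than to find it?

Anonymous (2027) train a structured softmax Transformer to perform a temporal-difference (TD) update, run policy iteration with it, and certify the result by intersecting confidence sets for $Q^\star$. Their guarantee has order $m^{-1/2}$ in the context length and requires supplied coverage and mixing constants. In their experiments the policies are nearly optimal, but the certificate bounds are reported to be uninformative. Their lower bound does not explain the discrepancy, because it concerns two specific tasks and pretraining that reveals nothing about which is deployed.

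The discrepancy could be intrinsic. A learner needs to perform well only on the tasks it meets, while a certificate must be valid on all tasks. In nonparametric statistics, this asymmetry can prevent confidence intervals from adapting even where estimators do (Low, 1997). Confidence sets for values also pay for errors that cancel between policies or never change a decision.

We show that in covered finite MDPs the asymmetry costs only a factor $O(\log(1/\delta))$ in data and a remainder of order $\log m/m$. The certificate uses no confidence set for the model or the values. It checks how suboptimal the policy looks on independent replicas of the data.

**Our Contributions.**

**A certificate valid on every task.** Take $k$ samples per pair. We prove that the plug-in difference between the values of two fixed policies is at least the true difference minus $16/((1-\gamma)^2k)$, with probability at least $1/4$. The bound has no square-root term and no dependence on the number of states. A quantile over independent blocks turns it into a certificate.

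**Width adapted to the task.** Under coverage and mixing, we bound the expected certificate by a Gaussian sensitivity $w_M$ of the task, plus the remainder and evaluator error. This recovers the minimax rate up to logarithms. On some tasks it is a factor $\sqrt{|\mathcal S||\mathcal A|}$ below the accuracy with which $Q^\star$ can be estimated in sup norm.

**A matching bound for informed learners.** After a burn-in, and up to the same remainder, $w_M$ lower-bounds the worst-case gap of every learner on a small neighborhood of the task. The learner may know the neighborhood and need not certify anything.

## 2 Related work

Table 1 lists the closest guarantees.

| Work | Setting | Proved guarantee |
|---|---|---|
| Mak et al. (1999) | Stochastic programs | Asymptotic gap intervals from replications |
| Dann et al. (2019) | Online episodic MDPs | Certificates from upper and lower value bounds |
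| Al Marjani & Proutiere (2021) | Generative model | Instance-specific identification cost as $\delta\to0$ |
| Khamaru et al. (2022) | Generative model | Instance-dependent sup-norm intervals for values |
| Zurek & Chen (2026) | Generative model | Worst-case sample complexity of plug-in planning, up to constants |
| Anonymous (2027) | One covered, mixing trajectory | Worst-case certificate with supplied constants |
| This work | One trajectory; coverage and mixing needed only for width | Certificate at the local minimax learning gap, up to a remainder |

Table 1: Guarantees on policy quality and its certification.

**In-context evaluation and control.** Attention layers can implement TD evaluation and policy improvement (Wang et al., 2025; Xie et al., 2026; Liang & Lai, 2026). We take the evaluator and its training guarantee from Anonymous (2027), and prove nothing new about training.

**Replication and median bounds.** Assessing a solution by re-solving independent sample problems is the method of Mak et al. (1999). Kuchibhotla et al. (2024) convert control of median bias into confidence sets. For scalar means, constant-probability bounds with a $1/k$ shift appear in Feige (2006) and Cassel et al. (2025). Our median inequality is for the nonlinear plug-in value. It views the empirical MDP as an average over sampled worlds, in the spirit of Kalyanakrishnan et al. (2025), and bounds high-order U-statistics as in Wager & Athey (2018).

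**Localization and lower bounds.** Localized complexities give data-dependent excess-risk bounds (Koltchinskii, 2006), and Gaussian widths replace union bounds in linear bandits (Katz-Samuels et al., 2020). Narang et al. (2024) study the benefit of estimating policy differences in MDPs. We use the total-variance argument of Azar et al. (2013) and the leave-one-out construction of Agarwal et al. (2020). Our lower bound plays the role of the van Trees inequality (Gill & Levit, 1995) for a nonsmooth loss. Its proof adapts the coupling of Langevin diffusions familiar from transport–information inequalities.

## 3 Setup and algorithm

Let $\mathcal X=\mathcal S\times\mathcal A$ have $n\ge2$ elements. Fix $0<\gamma<1$ and put $B=1/(1-\gamma)$. A *task* $M$ assigns to each pair $x$ a law $M_x$ for the outcome $(R,S')\in[-1,1]\times\mathcal S$, with mean reward $r(x)$ and successor law $P_x$. Target policies are deterministic and stationary. Values without a subscript refer to the deployment task $M$, and $\pi^\star$ is any fixed optimal policy. The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences.

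**The gap.** Fix a nonempty closed set $\mathcal N$ of initial laws, and define

$$\mathsf N(f)=\max_{\nu\in\mathcal N}\nu^\top f,\qquad \Delta^\pi_M=V^\star_M-V^\pi_M,\qquad D_M(\pi)=\mathsf N(\Delta_M^\pi).$$

Taking all initial laws gives the sup-norm gap used by Anonymous (2027). Taking a single law gives the usual expected-return gap.

**Reward shifts.** For $u\in\mathbb R^n$, the symbols $V_u^\star$, $V_u^\pi$, $\Delta_u^\pi$ and $D_u(\pi)$ refer to the MDP with kernel $P$ and mean reward $r+u$. Set

$$\Omega(u)=D_u(\pi^\star).$$

Each $V_u^\pi$ is affine in $u$. Hence $\Omega$ is convex, nonnegative and $2B$-Lipschitz in sup norm, with $\Omega(0)=0$.

The optimal TD error is $\xi_x(R,S')=R+\gamma V^\star(S')-Q^\star(x)$. Under $M_x$ it is centered and bounded by $2B$, and its variance satisfies $v(x)\le B^2$.

### 3.1 Frozen softmax evaluator and audit

For a record $\mathcal D=\{(x_t,R_t,S'_t)\}$ and a target policy $\pi$, the teacher update of Anonymous (2027) is

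$$G^\star(\mathcal D^\pi,Q)(x)=Q(x)+\sum_t p_t(x)\big[R_t+\gamma Q(S_t',\pi(S_t'))-Q(x_t)\big],\qquad p_t(x)\propto e^{\tau\mathbf 1\{x_t=x\}}.$$

We set $e^\tau=(n-1)(3+\gamma)/(1-\gamma)$. Let $\widehat G$ be the trained block and fix a tolerance $0<\eta\le1$. We use two routines.

- $\mathrm{Eval}(\mathcal D,\pi)$ applies $\widehat G$ for $L=\lceil2B\log(9B^3/\eta)\rceil$ loops, starting from zero and clipping to $[-B,B]$.
- $\mathrm{Plan}(\mathcal D)$ performs $J=\lceil B\log(6B/\eta)\rceil$ greedy improvements using $\mathrm{Eval}$, and returns its evaluation of the last policy.

Both routines first duplicate records so that all pairs have equally many tokens. Our sample counts are powers of two, so duplication leaves the empirical task unchanged.

**Algorithm 1** Policy improvement with a replication audit

**Require:** a trajectory of even length $m$, and $0<\delta\le1/2$. Set $K=8\lceil4\log(1/\delta)\rceil$.

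1. Let $N_x$ count visits to $x$ in the first half. Let the quota $k_x$ be the largest of $1,2,4,\dots$ not exceeding $N_x/(3K+3)$. Put $k=\min_xk_x$.
2. From the second half, form blocks $\mathcal D_0,\dots,\mathcal D_K$. Block $j$ holds visits $jk_x+1,\dots,(j+1)k_x$ to each pair $x$.
3. If a quota is undefined or a block is incomplete, **return** any policy and $C=2B$.
4. Obtain a policy $\pi$ from the proposer. The *default proposer* is greedy in $\mathrm{Plan}(\mathcal D_0)$.
5. For $j=1,\dots,K$, compute $\widehat D_j=\mathsf N\big(\max_a\mathrm{Plan}(\mathcal D_j)(\cdot,a)-\mathrm{Eval}(\mathcal D_j,\pi)(\cdot,\pi(\cdot))\big)$.
6. Let $\widehat D$ be the $(K/8)$-th largest $\widehat D_j$. **Return** $\pi$ and $C=\min\{2B,\ \widehat D+16B^2/k+2\eta\}$.

A *proposer* is any rule that selects a policy from the first half, block $\mathcal D_0$, and side information fixed before deployment. It may be an arbitrary pretrained network.

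### 3.2 Assumptions

**Assumption 3.1 (Markov sampling).** Given the side information and the past, the outcome of a visit to $x$ has law $M_x$. Actions may follow any nonanticipating rule.

**Assumption 3.2 (Accurate frozen block).** For every nonempty record with rewards in $[-1,1]$, every $\pi$ and every $Q\in[-B,B]^n$, the outputs of $\widehat G$ and $G^\star$ differ by at most $e_{\rm op}=\eta/(18B^3)$ in sup norm.

The probe curriculum of Anonymous (2027, Corollary A.3) produces such a block with high probability. We condition on the trained parameters.

**Assumption 3.3 (Coverage and mixing).** The behavior policy is stationary. Under $M$, its chain on $\mathcal X$ has stationary law $\mu$ with $\mu_0=\min_x\mu(x)>0$. From every start, the chain is within total variation $1/4$ of $\mu$ after $t_{\rm mix}$ steps.

The algorithm does not use $\mu$ or $t_{\rm mix}$.

## 4 Main results

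Let $g$ be a standard Gaussian vector in $\mathbb R^n$. The *sensitivity* of the task at context length $t$ is

$$w_M(t)=\mathbb E\,\Omega(u),\qquad u(x)=g_x\sqrt{\frac{v(x)}{t\,\mu(x)}}.$$

It is the expected loss from keeping $\pi^\star$ after every reward is shifted by noise of the size of its TD standard error. By convexity,

$$w_M(\lambda^2t)\le w_M(t)/\lambda\qquad(\lambda\ge1).\tag{1}$$

**Theorem 4.1 (A valid and adaptive certificate).** *Run Algorithm 1 under Assumptions 3.1 and 3.2.*

*(a) For every task, behavior rule, proposer and length $m$, we have $\mathbb P\{D_M(\pi)\le C\}\ge1-\delta$.*

*(b) Suppose also that Assumption 3.3 holds and $m\mu_0\ge c\,t_{\rm mix}\log^2m$. Put*

$$\mathcal E=w_M\Big(\frac m{cK}\Big)+\frac{cKB^2\log m}{m\mu_0}+cB\eta .$$

*Every proposer satisfies $\mathbb EC\le4\,\mathbb ED_M(\pi)+\mathcal E$. The default proposer satisfies $\mathbb ED_M(\pi)\le\mathcal E$ and $\mathbb EC\le\mathcal E$.*

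The benchmark is uncertified learning on the tasks within sampling resolution of $M$:

$$\mathcal B_M(m)=\Big\{M':\ \chi^2(M'_x\Vert M_x)\le\frac{\log m}{m\mu(x)}\ \text{ for all }x\Big\},\qquad \mathcal R_M(m)=\inf_{\widehat\pi}\sup_{M'\in\mathcal B_M(m)}\mathbb E_{M'}D_{M'}(\widehat\pi).$$

The learner $\widehat\pi$ observes $m$ transitions of $M'$ under the same behavior policy and a fixed initial law. It may randomize, know $M$, and use unlimited computation. In particular, it may be pretrained on any distribution over $\mathcal B_M(m)$.

**Theorem 4.2 (Local lower bound for learning).** *Under Assumptions 3.1 and 3.3, if $m\ge2$ and $m\mu_0^2\ge c\,t_{\rm mix}\log^2m$, then*

$$\mathcal R_M(m)\ge w_M(cm)-\frac{cB^2\log m}{m\mu_0}.$$

**Corollary 4.3 (Certification versus learning).** *Under Assumption 3.2 and the conditions of Theorem 4.2, Algorithm 1 with the default proposer and $2\lceil cKm\rceil$ transitions returns a certificate with*

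$$\mathbb E_MC\le\mathcal R_M(m)+\frac{cB^2\log(Km)}{m\mu_0}+cB\eta .$$

One procedure therefore competes, at every such task, with the best learner designed for that task's neighborhood, while remaining valid everywhere else. The factor $K=O(\log(1/\delta))$ cannot be improved in general (Appendix A.4).

The comparison has three limits. On a task whose actions are well separated, the remainder can exceed $\mathcal R_M$. The benchmark is a neighborhood, so we do not claim to match a certificate tailored to one exactly known task. Finally, the audit blocks must be hidden from the proposer.

## 5 Proof outline

**Replicas rarely understate the gap.** Arrange a block into $k$ independent tables of samples. The first $t$ steps in the empirical MDP consult at most $t$ tables, so a plug-in value is a discounted mixture of U-statistics of order about $B$. Its bias and its nonlinear part are both $O(B^2/k)$. Its linear part is a sum of centered terms of size $O(B^2/k)$, whose median is also $O(B^2/k)$. We apply this to the two fixed policies $\pi^\star$ and $\pi$. Re-solving the block can only increase the reported loss, so no union bound over policies is needed.

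**Small changes of the task act as reward shifts.** Suppose $M'$ is an empirical task or lies in $\mathcal B_M(m)$, and let $u(x)=\mathbb E_{M'_x}\xi_x$. Lemma B.3 shows that $\Delta_{M'}^\pi$ and $\Delta_u^\pi$ agree within a factor of two, up to the remainder.

**One identity governs both bounds.** Let $\bar u=(u+u')/2$. The function $\Delta^\pi_u+\Delta^\pi_{u'}-2\Delta^\pi_{\bar u}$ equals $V^\star_u+V^\star_{u'}-2V^\star_{\bar u}$, which does not depend on $\pi$. Therefore

$$\Delta^\pi_u+\Delta^\pi_{u'}+2\Delta^{\pi^\star}_{\bar u}=\Delta^{\pi^\star}_u+\Delta^{\pi^\star}_{u'}+2\Delta^\pi_{\bar u}.$$

All six terms are nonnegative, and $\mathsf N$ is monotone and sublinear. Using the pairs $(u,-u)$, $(0,2u)$ and $(u,u')$ gives, for every $\pi$,

$$D_u(\pi)\le2D_M(\pi)+\Omega(u)+\Omega(-u),\tag{2}$$
$$D_M(\pi)\le2D_u(\pi)+\Omega(2u),\tag{3}$$
$$\Omega(u)\le D_u(\pi)+D_{u'}(\pi)+2\Omega(\bar u).\tag{4}$$

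Inequality (2) bounds the audit, and (3) bounds the default proposer.

**Why no learner does better.** Put a Gaussian prior on tilts of $M$. Two Langevin diffusions driven by opposite noise produce two posterior samples whose midpoint is, asymptotically, an average of likelihood scores. For a sufficiently narrow prior these scores are small. By (4), no policy is then good for both samples.

## 6 Consequences for specific tasks

In this section $\delta$ is fixed, the conditions of Theorem 4.1(b) hold, the proposer is the default one, and $\eta\le1/m$. Appendix A.4 gives the proofs.

**Worst-case tasks.** Every task satisfies

$$w_M(t)\le c\sqrt{B^3\log n/(t\mu_0)}.\tag{5}$$

For $0<\epsilon\le B$, a trajectory of length $\widetilde O(B^3/(\mu_0\epsilon^2)+t_{\rm mix}/\mu_0)$ therefore gives $\mathbb EC\le\epsilon$. When $\mu_0\asymp1/n$, the first term is the minimax order for learning (Azar et al., 2013; Zurek & Chen, 2026). The explicit budget of Anonymous (2027, Corollary A.20) is at least of order $n^2B^{10}/\epsilon^2$.

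**Tasks where errors cancel.** Take $\gamma=1/2$, a root state, two equal groups of leaves, two actions, and uniform behavior. Root action $i$ pays zero and moves to a uniform leaf of group $i$. At a leaf, the first action pays $\pm1/2$ with equal probability and the second pays $-1$. Both leaf actions move to a uniform state.

For $m\ge n^2\log^2m$, the sup-norm certificate satisfies $\mathbb EC=O(m^{-1/2})$, uniformly in $n$. Each leaf is visited about $m/n$ times, so a sup-norm confidence radius for $Q^\star$ has order at least $\sqrt{n/m}$. The audit saves a factor $n$ in data over certificates proportional to that radius.

**Random tasks.** Draw $M$ from a distribution with common bounds $\mu_0$ and $t_{\rm mix}$. Suppose each $r(x)$ has density at most $\phi$, given the kernel and the other mean rewards. Then

$$\mathbb E\,w_M(t)\le c\,\phi\,nB^4\log n/(t\mu_0).\tag{6}$$

At fixed structural constants, the average certificate is thus $O(\log m/m)$. Margin conditions are known to give such rates for the gap itself (Hu et al., 2021), and random rewards are known to separate actions (Li et al., 2020). Here the rate holds for a certificate that is valid without either condition. It is consistent with the data of Anonymous (2027), whose mean gap falls by a factor of about 238 when $m$ grows by a factor of 256.

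## 7 Conclusion

In covered, mixing, finite MDPs, re-solving held-out blocks gives a certificate that matches the local minimax gap of uncertified learning. The cost is a factor $O(\log(1/\delta))$ in data and an additive remainder, after a burn-in. It remains open whether the remainder can adapt to the task, and whether the comparison survives partial coverage or function approximation.

## A MAIN RESULTS

This appendix proves the results of Sections 4 and 6 from the lemmas in Appendix B. The symbol $\circ$ denotes the coordinatewise product.

Condition on the side information and the first half of the trajectory, which fixes the quotas. Generate the second half by attaching to each pair an infinite i.i.d. list from $M_x$ and consuming one entry per visit. Define the blocks from these lists, whether or not the trajectory reaches the required entries.

The resulting empirical tasks $\widehat M_0,\dots,\widehat M_K$ are independent, and $\pi$ is independent of $\widehat M_1,\dots,\widehat M_K$. Algorithm 1 returns either the output computed from these blocks or the fallback $C=2B$. By Lemma B.1,

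$$|\widehat D_j-D_{\widehat M_j}(\pi)|\le2\eta.\tag{7}$$

### A.1 Validity on every task

**Proposition A.1 (Median inequality).** *Let $\widehat M$ be built from $k_x$ independent samples of each $M_x$, where every $k_x$ is a positive multiple of $k$. Fix $\pi$, $\pi'$ and an initial law $\nu$, and put $F(M')=\nu^\top(V^{\pi'}_{M'}-V^\pi_{M'})$. Then*

$$\mathbb P\{F(\widehat M)\ge F(M)-16B^2/k\}\ge1/4 .$$

*Proof.* Split the samples into i.i.d. tables $T_1,\dots,T_k$, each holding $k_x/k$ samples of every pair $x$. A step of $\widehat M$ can be simulated by choosing a uniform table and then a uniform sample of the current pair within it. Hence

$$F(\widehat M)=\sum_{t\ge0}\gamma^t\,k^{-(t+1)}\sum_{i_0,\dots,i_t=1}^k\phi_t(T_{i_0},\dots,T_{i_t}),\qquad|\phi_t|\le2,$$

where $\phi_t$ is the difference between the two policies' expected rewards at step $t$, given the chosen tables.

The inner sum is invariant under permutations of the tables. We may therefore replace each summand by its average over permutations. This average is a U-statistic $U$ whose order $q\le\min\{t+1,k\}$ is the number of distinct indices, and whose symmetric kernel is bounded by 2.

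Hoeffding's decomposition (Hoeffding, 1948) gives

$$U=\mathbb EU+\frac qk\sum_{i=1}^kh(T_i)+\rho,\qquad \mathbb E\rho^2=\sum_{j=2}^q\binom qj^2\binom kj^{-1}\zeta_j .$$

Here $h$ is the centered first projection of the kernel, so $|h|\le4$. The numbers $\zeta_j\ge0$ satisfy $\sum_{j\ge1}\binom qj\zeta_j\le4$, since this sum is the variance of the kernel. Because $\binom qj/\binom kj\le(q/k)^j$, we get $\|\rho\|_{L^2}\le2q/k$.

Now sum over $t$, using $\sum_t\gamma^t(t+1)=B^2$. With $\beta=4B^2/k$,

$$F(\widehat M)=\mathbb EF(\widehat M)+\Sigma+\mathrm{Rem},\qquad\|\mathrm{Rem}\|_{L^2}\le\beta/2,$$

where $\Sigma$ is a sum of $k$ i.i.d. centered variables bounded by $\beta$.

We claim that $\mathbb P\{\Sigma<-2\beta\}\le1/2$. Let $\sigma^2=\operatorname{Var}\Sigma$. If $\sigma\le2\beta$, this is Cantelli's inequality. Otherwise we use the Berry–Esseen theorem, which bounds the Kolmogorov distance to the normal law by $0.56\,\sigma^{-3}$ times the sum of the third absolute moments (Shevtsova, 2010). It gives

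$$\mathbb P\{\Sigma<-2\beta\}\le\Phi(-2\beta/\sigma)+0.56\,\beta/\sigma\le1/2,$$

because $\Phi(-z)\le1/2-0.34z$ on $[0,1]$.

Chebyshev's inequality gives $\mathbb P\{|\mathrm{Rem}|>\beta\}\le1/4$, and Lemma B.2 gives $|\mathbb EF(\widehat M)-F(M)|\le\beta$. So $F(\widehat M)\ge F(M)-4\beta$ with probability at least $1/4$. □

*Proof of Theorem 4.1(a).* Condition also on $\pi$, and let $\nu\in\mathcal N$ attain $D_M(\pi)$. For $j\ge1$,

$$D_{\widehat M_j}(\pi)\ge\nu^\top\big(V^{\pi^\star}_{\widehat M_j}-V^\pi_{\widehat M_j}\big).$$

By Proposition A.1 and (7), the events $\{\widehat D_j+16B^2/k+2\eta\ge D_M(\pi)\}$ are independent and each has probability at least $1/4$. By the Chernoff bound, at least $K/8$ of them occur, except with probability $e^{-K/32}\le\delta$. In that case $C\ge D_M(\pi)$. The value $2B$ is always a valid bound. □

### A.2 Width of the certificate

*Proof of Theorem 4.1(b).* Put $\kappa=cK\log m/(m\mu_0)$. If $\kappa>1/B$, the claims follow from $C,D_M\le2B$. So assume $\kappa\le1/B$.

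By Lemma B.6(i), with probability at least $1-1/m$ each half visits every $x$ between $m\mu(x)/4$ and $3m\mu(x)/4$ times. On this event the quotas are defined, the blocks are complete, and

$$k_x\ge\frac{m\mu(x)}{24(K+1)}.\tag{8}$$

The complement changes all expectations by $O(B/m)$. It therefore suffices to analyze the blocks defined from the lists, for fixed quotas satisfying (8).

Let $u_j(x)$ be the average of $\xi_x$ over block $j$. Its coordinates are independent and centered. Bernstein's inequality gives

$$\mathbb P\big\{|u_j(x)|>\sqrt{2v(x)t/k_x}+2Bt/k\big\}\le2e^{-t}.$$

By (8) and Lemma B.5,

$$\mathbb E\,\Omega(\lambda u_j)\le w_M\big(m/(cK)\big)+c\kappa B^2\qquad\text{for }\lambda\in\{-1,1,2\}.\tag{9}$$

By Lemma B.4, outside an event of probability $(K+1)m^{-2}\le1/m$, Lemma B.3(i) applies to block 0 and Lemma B.3(ii) applies to every audit block with the policy $\pi$. The exceptional event again costs $O(B/m)$. Off it, (2) gives

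$$D_{\widehat M_j}(\pi)\le2D_{u_j}(\pi)+c\kappa B^2\le4D_M(\pi)+2\Omega(u_j)+2\Omega(-u_j)+c\kappa B^2 .$$

The $(K/8)$-th largest of $K$ nonnegative numbers is at most eight times their average. With (7), this yields

$$C\le4D_M(\pi)+\frac{16}K\sum_{j=1}^K\big[\Omega(u_j)+\Omega(-u_j)\big]+c\kappa B^2+4\eta .\tag{10}$$

The default proposer selects actions whose values in $Q^\star_{\widehat M_0}$ are within $2\eta$ of the best. Lemma B.3(i) holds for all policies at once, so it gives $D_{u_0}(\pi)\le4B\eta+c\kappa B^2$. By (3),

$$D_M(\pi)\le\Omega(2u_0)+8B\eta+c\kappa B^2.\tag{11}$$

Take expectations in (10) and (11), apply (9), and use (1) to move the constant factors into the argument of $w_M$. □

### A.3 The local lower bound

*Proof of Theorem 4.2.* Put $\kappa=\log m/(m\mu_0)$, and note that the burn-in implies $n\le m$. If $\kappa>1/B$, then (5) gives $w_M(m)\le c\kappa B^2$ and the claim is trivial. So assume $\kappa\le1/B$.

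**Step 1: a prior on the neighborhood.** Set $c_1=12000$, $\theta_x=(c_1m\mu(x))^{-1/2}$ and $z_0=2\sqrt{\log m}$. Choose a smooth function $\psi$, with bounded second derivative, such that $\psi(z)=z$ on $[-z_0,z_0]$, $|\psi|\le2z_0$ and $0\le\psi'\le1$.

Call $x$ *active* if $v(x)\ge\kappa B^2$. For $z\in\mathbb R^n$, define a task $M^z$ by

$$\frac{dM^z_x}{dM_x}=1+\theta_x\psi(z_x)\frac{\xi_x}{\sqrt{v(x)}}$$

at active pairs, and by $M_x^z=M_x$ elsewhere. The tilt is centered and at most $8/\sqrt{c_1}\le1/2$ in absolute value, so this is a probability law. Moreover $\chi^2(M_x^z\Vert M_x)\le4\theta_x^2z_0^2$, so $M^z\in\mathcal B_M(m)$. Draw $z$ from the standard Gaussian law.

Let $\sigma_x=\theta_x\sqrt{v(x)}$ at active pairs and $\sigma_x=0$ elsewhere, and put $W=\mathbb E\,\Omega(\sigma\circ z)$. Inactive pairs have $\theta_x\sqrt{v(x)}\le B\sqrt{\kappa/(m\mu_0)}$. Since $\Omega$ is $2B$-Lipschitz and $\mathbb E\|g\|_\infty\le c\sqrt{\log m}$,

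$$W\ge w_M(c_1m)-c\kappa B^2.\tag{12}$$

**Step 2: reduction to reward shifts.** We have $\mathbb E_{M^z_x}\xi_x=\sigma_x\psi(z_x)$. By Cauchy–Schwarz and $\chi^2\le\kappa$, the task $M^z$ satisfies the hypotheses of Lemma B.3 for every function $f$. Hence, for all $\pi$,

$$D_{M^z}(\pi)\ge\tfrac12D_{\sigma\circ\psi(z)}(\pi)-c\kappa B^2 .$$

The map $u\mapsto D_u(\pi)$ is $2B$-Lipschitz, $\sigma_x\le B$, and $\mathbb E|z_x-\psi(z_x)|\le e^{-z_0^2/2}=m^{-2}$. So every random policy $\widehat\pi$ satisfies

$$\mathbb ED_{M^z}(\widehat\pi)\ge\tfrac12\,\mathbb ED_{\sigma\circ z}(\widehat\pi)-c\kappa B^2.\tag{13}$$

Let $Y$ consist of $\lceil4m\mu(x)\rceil\le5m\mu(x)$ independent samples from each $M_x^z$. By Lemma B.6(ii), the trajectory can be simulated from $Y$ except with probability $1/m$. At a cost of $2B/m$, we may assume that $\widehat\pi$ is a function of $Y$ and independent randomness.

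**Step 3: the score is small.** Let $\ell_Y(z)$ be the log-likelihood ratio of $Y$ under $M^z$ relative to $M$. Its gradient is bounded and Lipschitz in $z$. At an active pair,

$$\partial_x\ell_Y(z)=\sum_i\frac{\theta_x\psi'(z_x)\,\xi_{x,i}/\sqrt{v(x)}}{1+\theta_x\psi(z_x)\,\xi_{x,i}/\sqrt{v(x)}},$$

where $\xi_{x,i}$ is the TD error of the $i$-th sample.

Given $z$, all summands are independent and centered, and each has variance at most $2\theta_x^2$. Thus $\sigma_x\partial_x\ell_Y(z)$ has variance at most $10\sigma_x^2/c_1$, and its summands are bounded by $4B\theta_x^2\le B/(m\mu_0)$. Bernstein's inequality and Lemma B.5, applied conditionally on $z$, give

$$\mathbb E\,\Omega(\sigma\circ\nabla\ell_Y(z))\le\mathbb E\,\Omega\big(6\sqrt{20/c_1}\,\sigma\circ g\big)+c\kappa B^2\le W/4+c\kappa B^2.\tag{14}$$

The last step uses $6\sqrt{20/c_1}\le1/4$, convexity, and $\Omega(0)=0$.

**Step 4: two opposed posterior samples.** Let $\mathsf W_t$ be an independent Brownian motion in $\mathbb R^n$. Starting from $Z_0^\pm=z$, solve

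$$dZ_t^\pm=\big(-Z_t^\pm+\nabla\ell_Y(Z_t^\pm)\big)\,dt\pm\sqrt2\,d\mathsf W_t .$$

The drift is Lipschitz and is the gradient of the log posterior density of $z$ given $Y$. Each process is therefore a Langevin diffusion started in its invariant law. It follows that $(Y,\widehat\pi,Z^\pm_t)$ has the law of $(Y,\widehat\pi,z)$ for every $t$.

The noise cancels in the midpoint:

$$\frac{Z_t^++Z_t^-}2=e^{-t}z+\int_0^te^{-(t-t')}\,\frac{\nabla\ell_Y(Z^+_{t'})+\nabla\ell_Y(Z^-_{t'})}2\,dt' .$$

The weights on the right sum to one. By Jensen's inequality and (14),

$$\mathbb E\,\Omega\Big(\sigma\circ\frac{Z^+_t+Z^-_t}2\Big)\le e^{-t}W+W/4+c\kappa B^2 .$$

Apply (4) with $u=\sigma\circ Z_t^+$, $u'=\sigma\circ Z_t^-$ and the policy $\widehat\pi$. Taking expectations and letting $t\to\infty$ gives

$$W\le2\,\mathbb ED_{\sigma\circ z}(\widehat\pi)+W/2+c\kappa B^2 .$$

With (12) and (13), we obtain $\mathbb ED_{M^z}(\widehat\pi)\ge w_M(c_1m)/8-c\kappa B^2$. By (1), the first term is at least $w_M(64c_1m)$. The worst-case risk over $\mathcal B_M(m)$ is at least this average. □

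### A.4 Corollaries and examples

*Proof of Corollary 4.3.* Apply Theorem 4.1(b) at length $m'=2\lceil c'Km\rceil$. Its burn-in holds because $t/\log^2t$ is increasing for $t\ge e^2$. For large $c'$, (1) shows that its sensitivity term is at most the term $w_M(cm)$ of Theorem 4.2. Also $K\log m'/m'\le c\log(Km)/m$. Now apply Theorem 4.2. □

**The confidence factor is necessary.** Take one state, $\gamma=1/2$, uniform behavior, and two actions paying fair $\{0,1\}$ coins. Choosing the larger sample mean shows that $\mathcal R_M(m)=O(m^{-1/2})$.

Suppose a certificate valid on all tasks uses $m'$ transitions and has $\mathbb E_MC<\epsilon/2$, where $\epsilon\le1/2$. Then some action is returned together with $C<\epsilon$ with probability at least $1/4$. After raising the other action's mean by $\epsilon/2$, validity forces this probability to be at most $\delta$. Data processing for relative entropy gives $c\,m'\epsilon^2\ge\frac14\log(1/\delta)-\log2$. For small $\delta$ and large $m$, reaching $\epsilon=O(m^{-1/2})$ therefore requires $m'$ of order $m\log(1/\delta)$.

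**Proof of (5).** In the notation of Appendix B, $\Omega(u)\le2\max_{\pi,s_0}\langle|u|\rangle_\pi$. By (17) and Cauchy–Schwarz, the shift that defines $w_M(t)$ satisfies $\langle|u|\rangle_\pi\le\|g\|_\infty\sqrt{14B^3/(t\mu_0)}$. Take expectations.

**The cancellation example.** Here $\mu(x)\asymp1/n$, $t_{\rm mix}=O(1)$ and $V^\star=0$. The variance $v$ is $1/4$ at the first action of each leaf and zero elsewhere.

If $\|u\|_\infty<1$, the first action remains optimal at every leaf. The two root actions then differ in value by $\gamma|\bar u_1-\bar u_2|$, where $\bar u_i$ is the mean shift of the first action in group $i$. So $\Omega(u)\le|\bar u_1-\bar u_2|$, which has expectation $O(t^{-1/2})$. For $t\ge n$, the event $\|u\|_\infty\ge1$ contributes at most $cn\,e^{-t/(cn)}$. When $t\asymp m\ge n^2\log^2m$, this term and the remainder $cn\log m/m$ are both $O(m^{-1/2})$.

**Proof of (6).** Put $y=2B^2\|g\|_\infty/\sqrt{t\mu_0}$, which is independent of the task. The shift changes every action value by at most $y/2$. Hence $\Omega(u)\le y$, and $\Omega(u)=0$ unless the two best actions at some state are within $y$ of each other.

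In the latter case, some pair $x=(s,a)$ satisfies $0\le V^\star(s)-Q^\star(x)\le y$ while another action is optimal at $s$. Then $V^\star$ equals the optimal value with $x$ deleted, which does not depend on $r(x)$. So $r(x)$ lies in an interval of length $y$ determined by the kernel and the other rewards. A union bound over $x$ gives probability at most $n\phi y$. Therefore $\mathbb Ew_M(t)\le n\phi\,\mathbb Ey^2$, which proves (6).

## B SUPPORTING RESULTS

For a start state $s_0$, a policy $\pi$ and $y:\mathcal X\to\mathbb R$, write

$$\langle y\rangle_\pi=\mathbb E^\pi_{s_0}\sum_{t\ge0}\gamma^ty(X_t),$$

where the trajectory follows the true kernel $P$. For $f:\mathcal S\to\mathbb R$ and $x=(s,a)$, put $\partial f(x)=f(s)-\gamma P_xf$. Then $\langle1\rangle_\pi=B$, and telescoping gives

$$\langle\partial f\rangle_\pi=f(s_0).\tag{15}$$

We also have $\gamma^2\operatorname{Var}_{P_x}f\le-\partial(f^2)(x)+2\|f\|_\infty|\partial f(x)|$. Applying (15) to $f^2$ yields

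$$\gamma^2\langle\operatorname{Var}f\rangle_\pi\le2\|f\|_\infty\langle|\partial f|\rangle_\pi.\tag{16}$$

Let $A(x)=V^\star(s)-Q^\star(x)\ge0$. Then $\partial V^\star=r+A$ and $\langle A\rangle_\pi=\Delta^\pi_M(s_0)\le2B$. Since $v\le2+2\gamma^2\operatorname{Var}V^\star$, inequality (16) gives

$$\langle v\rangle_\pi\le14B^2\qquad\text{for every }\pi.\tag{17}$$

### B.1 Accuracy of the frozen evaluator

**Lemma B.1.** *Under Assumption 3.2, let $\mathcal D$ be a block with empirical task $\widehat M$. Then $\mathrm{Eval}(\mathcal D,\pi)$ is within $\eta$ of $Q^\pi_{\widehat M}$, and $\mathrm{Plan}(\mathcal D)$ is within $\eta$ of $Q^\star_{\widehat M}$, in sup norm.*

*Proof.* After balancing, the teacher is $Q\mapsto Q+\Gamma(\widehat r+\gamma\widehat P^\pi Q-Q)$. Here $\widehat P^\pi$ is the empirical kernel on pairs, and $\Gamma$ is a stochastic matrix with diagonal entries $e^\tau/(e^\tau+n-1)=(3+\gamma)/4$.

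This map fixes $Q^\pi_{\widehat M}$ and has sup-norm Lipschitz constant at most $\rho=2(1-\gamma)/4+\gamma=1-1/(2B)$. Clipping is nonexpansive, so the evaluation error is at most $E=B\rho^L+2Be_{\rm op}$.

One greedy step with evaluation error $E$ turns a sup-norm gap $d$ into at most $\gamma d+2BE$ (Bertsekas, 2011; Anonymous, 2027, Lemma B.17). The error of $\mathrm{Plan}$ is therefore at most $2B\gamma^J+3B^2E$. The choices of $J$, $L$ and $e_{\rm op}$ make this at most $\eta$. □

### B.2 Bias of plug-in evaluation

**Lemma B.2.** *Let $\widehat M$ be built from $k_x\ge k$ independent samples per pair. For a fixed policy $\pi$, we have $\|\mathbb EV^\pi_{\widehat M}-V^\pi\|_\infty\le2B^2/k$.*

*Proof.* Write $\widehat V=V^\pi_{\widehat M}$. By (15), $\widehat V(s_0)-V^\pi(s_0)=\langle\partial\widehat V-r\rangle_\pi$. It suffices to show that $|\mathbb E\,\partial\widehat V(x)-r(x)|\le2B/k$ for each $x=(s,\pi(s))$.

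Stop the empirical chain when it first reaches $s$. This gives $\widehat V=p+h\,\widehat V(s)$, where $h\in[0,1]$ is the expected discount at the hitting time and $p$ is the expected discounted reward collected before it. We have $|p|\le B(1-h)$. Neither function depends on the samples of $x$, so we condition on all other pairs.

Let $(R_i,S_i)$ for $1\le i\le k_x$ be the samples of $x$, and let $(R_0,S_0)$ be an independent copy. Put $\alpha_i=1-\gamma h(S_i)\in(0,1]$ and $\beta_i=R_i+\gamma p(S_i)$, so that $|\beta_i|\le B\alpha_i$. The empirical Bellman equation gives

$$\widehat V(s)=y:=\frac{\sum_{i\ge1}\beta_i}{\sum_{i\ge1}\alpha_i},\qquad\text{and hence}\qquad\mathbb E\,\partial\widehat V(x)-r(x)=\mathbb E[\alpha_0y-\beta_0].$$

Let $y_+$ be the same ratio with index 0 included. Exchangeability gives $\mathbb E[\alpha_0y_+-\beta_0]=0$. Moreover, $y_+=(1-\lambda)y+\lambda\beta_0/\alpha_0$ with $\lambda=\alpha_0/\sum_{i\ge0}\alpha_i$. Thus $|y-y_+|\le2B\lambda$, and $\mathbb E\lambda=1/(k_x+1)$. □

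### B.3 Changes of the task as reward shifts

Call a task $M'$ with kernel $P'$ *$\kappa$-accurate for $f$* if

$$|(P'_x-P_x)f|\le\sqrt{\kappa\operatorname{Var}_{P_x}f}+\kappa B\qquad\text{for all }x.$$

**Lemma B.3.** *Let $0<\kappa\le1/B$, $u(x)=\mathbb E_{M'_x}\xi_x$ and $A'(x)=V^\star_{M'}(s)-Q^\star_{M'}(x)$. Suppose that $|u(x)|\le\sqrt{\kappa v(x)}+\kappa B$ for all $x$, and that $M'$ is $\kappa$-accurate for $U=V^\star_{M'}-V^\star$. The following hold at every state.*

*(i) Every policy with $\max_sA'(s,\pi(s))\le\zeta$ satisfies $\Delta^\pi_u\le2B\zeta+c\kappa B^2$.*

*(ii) If $M'$ is also $\kappa$-accurate for $\Delta^\pi_{M'}$, then*

$$\tfrac12\Delta^\pi_u-c\kappa B^2\le\Delta^\pi_{M'}\le2\Delta^\pi_u+c\kappa B^2 .$$

*Proof.* Fix $s_0$, and evaluate all gaps there. Put $\epsilon=\sqrt{\kappa B^3}$, so that $\kappa B^2\le\epsilon\le B$. By (17), $\langle|u|\rangle_\pi\le5\epsilon$ for every $\pi$.

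Write $e_f(x)=\gamma(P_x'-P_x)f$. If $M'$ is $\kappa$-accurate for $f$, then Cauchy–Schwarz and (16) give

$$\langle|e_f|\rangle_\pi\le\sqrt{2\kappa B\|f\|_\infty\langle|\partial f|\rangle_\pi}+\kappa B^2.\tag{18}$$

The Bellman equations of the two tasks give $\partial U=A'-A+u+e_U$. By (15),

$$\langle A'\rangle_\pi=U(s_0)+\langle A\rangle_\pi-\langle u\rangle_\pi-\langle e_U\rangle_\pi.\tag{19}$$

Consequently $\langle|\partial U|\rangle_\pi\le\|U\|_\infty+2\langle A\rangle_\pi+10\epsilon+2\langle|e_U|\rangle_\pi$. Insert this in (18), and absorb the last term using $\|U\|_\infty\le2B$:

$$\langle|e_U|\rangle_\pi\le c\sqrt{\kappa B\|U\|_\infty\big(\|U\|_\infty+\langle A\rangle_\pi+\epsilon\big)}+c\kappa B^2.\tag{20}$$

We use (20) twice. First, the crude bounds $\|U\|_\infty\le2B$ and $\langle A\rangle_\pi\le2B$ give $\langle|e_U|\rangle_\pi\le c\epsilon$ for all $\pi$. Apply (19) to $\pi^\star$, for which $\langle A\rangle_\pi=0$, and to an optimal policy of $M'$, for which $\langle A'\rangle_\pi=0$. This gives $|U(s_0)|\le c\epsilon$. Since $s_0$ is arbitrary, $\|U\|_\infty\le c\epsilon$.

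Second, we have $\langle A\rangle_\pi=\Delta_M^\pi\le\Delta_u^\pi+10\epsilon$. Substituting both bounds in (20), and using $\sqrt{\kappa B}\,\epsilon=\kappa B^2$, gives

$$\langle|e_U|\rangle_\pi\le c\sqrt{\kappa B\epsilon\,\Delta_u^\pi}+c\kappa B^2\le\tfrac14\Delta_u^\pi+c\kappa B^2.\tag{21}$$

Equation (19) can be rewritten as $\langle A'\rangle_\pi=\Delta_u^\pi-\langle e_U\rangle_\pi+d$, where $d=V^\star_{M'}(s_0)-V^\star_u(s_0)$ does not depend on $\pi$. Take $\pi$ optimal for the shifted rewards: then (21) gives $d\ge-c\kappa B^2$. Take $\pi$ optimal for $M'$: then (21) gives $d\le c\kappa B^2$. Hence, for every $\pi$,

$$|\langle A'\rangle_\pi-\Delta_u^\pi|\le\tfrac14\Delta_u^\pi+c\kappa B^2.\tag{22}$$

Part (i) follows from (22) and $\langle A'\rangle_\pi\le B\zeta$.

For (ii), let $f=\Delta_{M'}^\pi$, so $\|f\|_\infty\le2B$. On the pairs chosen by $\pi$ we have $\partial f=A'+e_f$. By (15) and (18), again absorbing $\langle|e_f|\rangle_\pi$,

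$$|f(s_0)-\langle A'\rangle_\pi|\le\langle|e_f|\rangle_\pi\le\tfrac14\langle A'\rangle_\pi+c\kappa B^2 .$$

Combine this with (22), using $(3/4)^2\ge1/2$ and $(5/4)^2\le2$. □

### B.4 Sampling and concentration

**Lemma B.4 (Empirical accuracy).** *Let $\widehat M$ be built from $k_x\ge k$ independent samples per pair. Fix $\pi$, let $m\ge\max\{n,k\}$, and let $\kappa\ge c\log m/k$. With probability at least $1-m^{-2}$, the task $M'=\widehat M$ satisfies the bound on $u$ in Lemma B.3 and is $\kappa$-accurate for both $U$ and $\Delta^\pi_{\widehat M}$.*

*Proof.* The bound on $u$ is Bernstein's inequality with a union bound over pairs.

Fix $x$ and $y\in[-B,B]$. In the empirical Bellman optimality operator on action values, replace coordinate $x$ by the constant $y$. The fixed point of the modified operator is bounded by $B$, is 1-Lipschitz in $y$, and does not depend on the samples of $x$. It equals $Q^\star_{\widehat M}$ when $y=Q^\star_{\widehat M}(x)$. The same statements hold for the evaluation operator of $\pi$.

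Restrict each of the two constants to a grid of spacing $B/k$. Then $U$ and $\Delta^\pi_{\widehat M}$ each lie within $2B/k$ of one of at most $2(2k+1)^2$ functions that are bounded by $2B$ and independent of the samples of $x$. Apply Bernstein's inequality to each of these functions, with a union bound over the functions and over $x$. Rounding changes the deviation by at most $4B/k$ and the standard deviation by at most $2B/k$. Both changes are absorbed by the term $\kappa B$. □

**Lemma B.5 (Gaussian domination).** *Let $X\in\mathbb R^n$ have independent centered coordinates with $\mathbb P\{|X_x|>\sigma_x\sqrt t+\beta t\}\le2e^{-t}$ for all $t\ge0$. Then*

$$\mathbb E\,\Omega(X)\le\mathbb E\,\Omega(6\sigma\circ g)+cB\beta\log n .$$

*Proof.* Let $X'$ be an independent copy of $X$. Jensen's inequality gives $\mathbb E\Omega(X)\le\mathbb E\Omega(X-X')$. The coordinates of $X-X'$ are independent and symmetric, with

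$$\mathbb P\{|X_x-X'_x|>2\sigma_x\sqrt t+2\beta t\}\le4e^{-t}.$$

Since $\mathbb P\{|g_x|>y\}\ge e^{-y^2}/\sqrt2$, we have $\mathbb P\{2+g_x^2>t\}\ge\min\{1,4e^{-t}\}$. So $|X_x-X_x'|$ is stochastically dominated by $2\sigma_x(\sqrt2+|g_x|)+2\beta(2+g_x^2)$.

For independent random signs $\varepsilon$, the map $y\mapsto\mathbb E\,\Omega(\varepsilon\circ y)$ is even and convex in each coordinate, hence nondecreasing in each $|y_x|$. Taking $\varepsilon=\operatorname{sgn}g$ and using the Lipschitz bound,

$$\mathbb E\,\Omega(X)\le\mathbb E\,\Omega\big(2\sigma\circ(\sqrt2\operatorname{sgn}g+g)\big)+4B\beta\,\mathbb E(2+\|g\|_\infty^2).$$

Finally, $\sqrt2\operatorname{sgn}g=\sqrt\pi\,\mathbb E[g\mid\operatorname{sgn}g]$ and $1+\sqrt\pi\le3$. Convexity and Jensen's inequality bound the first term by $\mathbb E\,\Omega(6\sigma\circ g)$. □

**Lemma B.6 (Visit counts).** *Under Assumptions 3.1 and 3.3, each of the following holds with probability at least $1-1/m$.*

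*(i) If $m\mu_0\ge c\,t_{\rm mix}\log^2m$, each half of a trajectory of $M$ visits every $x$ between $m\mu(x)/4$ and $3m\mu(x)/4$ times.*

*(ii) If $m\mu_0^2\ge c\,t_{\rm mix}\log^2m$ and $M'\in\mathcal B_M(m)$, a trajectory of $M'$ visits every $x$ at most $4m\mu(x)$ times.*

*Proof.* Let $T=t_{\rm mix}\lceil\log_2(10/\mu_0)\rceil=O(t_{\rm mix}\log m)$. Under $M$, from any pair, the probability $q$ of being at $x$ after $T$ steps lies in $[0.9\mu(x),1.1\mu(x)]$.

The first $T$ steps contribute at most $m\mu_0/100$ visits. Split the remaining times in each half by their residue modulo $T$. Within a class, the conditional visit probabilities lie in the interval above. By the multiplicative Chernoff bound for adapted indicators, the visit frequency in a class lies in $[0.8\mu(x),1.2\mu(x)]$, except with probability $2e^{-m\mu_0/(c'T)}$ for an absolute constant $c'$. A union bound over the $2nT$ choices of half, pair and class proves (i).

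For (ii), relative entropy is at most $\chi^2$. By the chain rule, the $T$-step path laws of $M'$ and $M$ have relative entropy at most $T\log m/(m\mu_0)\le0.4\mu_0$. Let $p$ be the $T$-step probability of $x$ under $M'$. Since $(\sqrt p-\sqrt q)^2$ is at most this relative entropy, $p\le2q+0.8\mu_0\le3\mu(x)$. The same Chernoff argument gives the claim. □
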